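# A Short Analysis of Tabular Greedy for Learning Submodular Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does filling in a table greedily give a $(1-1/e)$-approximate assignment of items to positions? How large must the table be? Golovin, Krause and Streeter proved that with $K$ positions and $C$ colors, their algorithm TABULARGREEDY and its online version TGBANDIT achieve the ratio $1-(1-1/C)^C-\binom K2/C$ for monotone submodular utilities. We derive both guarantees from one chain of inequalities and a geometric recursion, with no change to either algorithm. The same argument gives the ratio $1-(1+1/C)^{-C}$, which is better for every $K\ge2$ and does not depend on $K$. For every $C$, this is the exact worst-case ratio of TABULARGREEDY.

## 1 Introduction

Suppose that each of $K$ slots on a web page is to receive one ad, and that an ad is worth less when similar ads are already on display. Golovin, Krause and Streeter [7] model this situation with a monotone submodular utility function. Their algorithm TABULARGREEDY fills a table that has one column per position and $C$ rows, called colors, and then draws one entry at random from each column. It evaluates the utility only on feasible assignments, and this allows them to turn it into an online algorithm, TGBANDIT. Their main result (Theorem 3 of [7] offline, Theorem 6 online) is that both algorithms achieve the ratio

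$$\beta(K,C)=1-\Big(1-\frac1C\Big)^C-\binom K2\frac1C .$$

The proof in [7] compares each row with the best row available *before* that row was started. It must therefore control the interference between entries of one row. To do so, it strengthens the classical bound for the locally greedy algorithm and counts color collisions. It then builds a submodular function on sets of rows and invokes a greedy theorem with additive errors. The online case needs a further lifting to sequences of items.

We instead compare the gain of a row with the gap to the optimum that remains *after* the row is finished, a device we take from [5] and [1]. Interference then needs no estimate, and all the steps just listed can be dropped. The device applies here because of one fact: once the item in position $k$ is deleted, the random assignment is independent of the color of position $k$.

We obtain (*i*) a short proof from first principles of the offline and online guarantees, (*ii*) from the same proof, the ratio

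$$\alpha(C)=1-\Big(1+\frac1C\Big)^{-C},$$

and (*iii*) instances showing that $\alpha(C)$ cannot be improved.

## 2 The assignment problem

Let $P_1,\dots,P_K$ be disjoint, finite, nonempty sets of items, with union $\mathcal V$. A set $S\subseteq\mathcal V$ is a *feasible* assignment if it meets each $P_k$ at most once, and a *complete* assignment if it meets each $P_k$ exactly once. Let $\mathcal P$ be the family of feasible assignments. We write $[n]=\{1,\dots,n\}$ and $S+x=S\cup\{x\}$. For any set function $h$, we write $h(x\mid S)=h(S+x)-h(S)$.

Every utility function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ in this paper is monotone and submodular. Equivalently,

$$f(x\mid S)\ \ge\ f(x\mid S')\ \ge\ 0\qquad\text{for all } S\subseteq S'\subseteq\mathcal V \text{ and } x\in\mathcal V. \tag{2.1}$$

Adding the elements of a set $O$ to $S$ one at a time gives the familiar consequence

$$\sum_{x\in O}f(x\mid S)\ \ge\ f(S\cup O)-f(S)\ \ge\ f(O)-f(S). \tag{2.2}$$

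**The Offline Problem.** Given $f$, we wish to maximize it over $\mathcal P$. By monotonicity, some maximizer is complete.

**The Online Problem.** Utility functions $f_1,\dots,f_T$ are fixed but unknown. In round $t$ we choose $S_t\in\mathcal P$ and earn $f_t(S_t)$, after which we may evaluate $f_t$ on feasible assignments. The benchmark is $\mathsf{OPT}=\max_{S\in\mathcal P}\sum_t f_t(S)$.

## 3 A short analysis for the offline problem

### 3.1 The tabular greedy algorithm

The definitions in this subsection are those of [7]. Give each position $k$ an independent, uniformly random color $c_k\in[C]$, and put $\vec c=(c_1,\dots,c_K)$. For a set $A\subseteq\mathcal V\times[C]$ of colored items, let

$$\mathsf{sample}_{\vec c}(A)=\bigcup_{k=1}^K\{x\in P_k:(x,c_k)\in A\},\qquad F(A)=\mathbb E_{\vec c}\big[f(\mathsf{sample}_{\vec c}(A))\big].$$

A *table* is a set $G=\{g_{k,c}:k\in[K],\,c\in[C]\}$ with $g_{k,c}\in P_k\times\{c\}$. Its entries of color $c$ form *row* $c$. Let $G_{\le c}$ be the union of the first $c$ rows, with $G_{\le0}=\emptyset$. The entries that precede $g_{k,c}$ in reading order form the set

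$$G^-_{k,c}=G_{\le c-1}\cup\{g_{1,c},\dots,g_{k-1,c}\}.$$

> **Algorithm:** TABULARGREEDY [7]
>
> 1. For $c=1,\dots,C$, and within each $c$ for $k=1,\dots,K$, let $g_{k,c}$ be any maximizer of $F(G^-_{k,c}+x)$ over $x\in P_k\times\{c\}$.
> 2. Draw $\vec c$ and output $\mathsf{sample}_{\vec c}(G)$.

The output is a complete assignment with expected utility $F(G)$.

### 3.2 The approximation ratio

**Theorem 1.** *For all $K,C\ge1$, the table $G$ built by TABULARGREEDY satisfies*

$$F(G)\ \ge\ \max\{\alpha(C),\beta(K,C)\}\cdot\max_{S\in\mathcal P}f(S).$$

Lemma 2 below contains the whole idea, and Lemma 3 solves the resulting recursion. In both lemmas $G$ is an *arbitrary* table and $O=\{o_1,\dots,o_K\}$, with $o_k\in P_k$, is an arbitrary complete assignment. This lets us reuse them unchanged in §4.

**Lemma 2.** *For every $c\in[C]$,*

$$\sum_{k=1}^K F\big((o_k,c)\mid G^-_{k,c}\big)\ \ge\ \frac{f(O)-F(G_{\le c})}{C}.$$

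*Proof.* Let $S=\mathsf{sample}_{\vec c}(G_{\le c})$ and fix $k$. Adding $(o_k,c)$ to $G^-_{k,c}$ adds $o_k$ to the sample if $c_k=c$, and has no effect otherwise. If $c_k=c$, then $\mathsf{sample}_{\vec c}(G^-_{k,c})\subseteq S\setminus P_k$, because $G^-_{k,c}$ is a subset of $G_{\le c}$ that omits $g_{k,c}$. The set $S\setminus P_k$ is determined by the other positions' colors, so it is independent of $c_k$. Using (2.1) twice,

$$F\big((o_k,c)\mid G^-_{k,c}\big)\ \ge\ \mathbb E\big[\mathbf 1_{\{c_k=c\}}\,f(o_k\mid S\setminus P_k)\big]\ =\ \frac1C\,\mathbb E\big[f(o_k\mid S\setminus P_k)\big]\ \ge\ \frac1C\,\mathbb E\big[f(o_k\mid S)\big].$$

Now sum over $k$ and apply (2.2). □

Put $q=C/(C+1)$, so that $\alpha(C)=1-q^C$. Let

$$\delta_{k,c}=F\big(G^-_{k,c}+(o_k,c)\big)-F\big(G^-_{k,c}+g_{k,c}\big)$$

be the amount, possibly negative, by which $o_k$ would have outperformed the entry in cell $(k,c)$.

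**Lemma 3.** $\displaystyle F(G)\ \ge\ \alpha(C)\,f(O)-\sum_{k,c}q^{\,C-c+1}\,\delta_{k,c}.$

*Proof.* Let $D_c=f(O)-F(G_{\le c})$. Telescoping along row $c$ and applying Lemma 2,

$$D_{c-1}-D_c=\sum_k F\big(g_{k,c}\mid G^-_{k,c}\big)\ \ge\ \frac{D_c}{C}-\sum_k\delta_{k,c}.$$

That is, $D_c\le q\,(D_{c-1}+\sum_k\delta_{k,c})$. Iterating from $D_0\le f(O)$ gives $D_C\le q^Cf(O)+\sum_{k,c}q^{\,C-c+1}\delta_{k,c}$. □

*Proof of Theorem 1.* Take $O$ optimal. The greedy rule makes every $\delta_{k,c}\le0$, so $F(G)\ge\alpha(C)f(O)$.

It remains to compare the constants. By Bernoulli's inequality,

$$(1-1/C)^C=q^C(1-1/C^2)^C\ \ge\ q^C(1-1/C)\ >\ q^C-1/C. \tag{3.1}$$

Hence $\alpha(C)>\beta(K,C)$ whenever $K\ge2$. If $K=1$, write $g_{1,c}=(x_c,c)$. Then $\delta_{1,c}=(f(O)-f(\{x_c\}))/C$, so every table satisfies

$$F(G)=\frac1C\sum_c f(\{x_c\})=f(O)-\sum_c\delta_{1,c}, \tag{3.2}$$

and the greedy table is optimal. □

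If the maximization in cell $(k,c)$ is carried out with additive error $\varepsilon_{k,c}\ge0$, then $\delta_{k,c}\le\varepsilon_{k,c}$. The bound of Theorem 1 then drops by at most $\sum_{k,c}\varepsilon_{k,c}$, which recovers Theorem 9 of [7].

By (3.1), $\alpha(C)\ge1-1/e-1/C$. Thus $\lceil1/\varepsilon\rceil$ colors give the ratio $1-1/e-\varepsilon$ for any number of positions. For example, the advertising experiment of [7] uses $K=6$ and $C=4$, where $\beta(K,C)$ is negative and $\alpha(C)=0.5904$.

No better ratio holds uniformly in $K$. We prove this in Appendix A; nothing else in the paper depends on it.

**Proposition 4.** *For every $C\ge1$ and $\varepsilon>0$, there is an instance on which TABULARGREEDY, however it breaks ties, has $F(G)<(\alpha(C)+\varepsilon)\max_{S\in\mathcal P}f(S)$.*

## 4 A short analysis for online learning of assignments

The online algorithm of [7] puts a no-regret subroutine $\mathcal E_{k,c}$, with action set $P_k\times\{c\}$, in charge of each cell.

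> **Algorithm:** TGBANDIT [7] (round $t$, full-information feedback)
>
> 1. Each $\mathcal E_{k,c}$ chooses an action $g^t_{k,c}$. These actions form a table $G^t$.
> 2. Draw fresh colors $\vec c$ and play $S_t=\mathsf{sample}_{\vec c}(G^t)$.
> 3. Report to each $\mathcal E_{k,c}$, for each of its actions $x$, the reward $u^t_{k,c}(x)=f_t\big(\mathsf{sample}_{\vec c}(G^{t-}_{k,c}+x)\big)$, where $G^{t-}_{k,c}=(G^t)^-_{k,c}$.

The regret of $\mathcal E_{k,c}$ is

$$r_{k,c}=\max_{x\in P_k\times\{c\}}\ \sum_{t=1}^T\big(u^t_{k,c}(x)-u^t_{k,c}(g^t_{k,c})\big).$$

**Theorem 5.** *For any choice of subroutines,*

$$\mathbb E\Big[\sum_{t=1}^Tf_t(S_t)\Big]\ \ge\ \alpha(C)\cdot\mathsf{OPT}-\sum_{k,c}q^{\,C-c+1}\,\mathbb E[r_{k,c}], \tag{4.1}$$

*and*

$$\mathbb E\Big[\sum_{t=1}^Tf_t(S_t)\Big]\ \ge\ \max\{\alpha(C),\beta(K,C)\}\cdot\mathsf{OPT}-\sum_{k,c}\max\{0,\mathbb E[r_{k,c}]\}. \tag{4.2}$$

*Proof.* Let $O$ be a complete assignment attaining $\mathsf{OPT}$. Define $F_t$ and $\delta^t_{k,c}$ from $f_t$, $G^t$ and $O$ as in §3. The colors of round $t$ are independent of $G^t$, so

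$$\mathbb E\big[f_t(S_t)\,\big|\,G^t\big]=F_t(G^t),\qquad \mathbb E\big[u^t_{k,c}((o_k,c))-u^t_{k,c}(g^t_{k,c})\,\big|\,G^t\big]=\delta^t_{k,c}.$$

The second identity gives $\mathbb E[\sum_t\delta^t_{k,c}]\le\mathbb E[r_{k,c}]$. Apply Lemma 3 to $f_t$ and $G^t$, sum over $t$, and take expectations. This proves (4.1).

For $K\ge2$, (4.2) follows because $0<q<1$ and $\alpha(C)>\beta(K,C)$. For $K=1$, using (3.2) in place of Lemma 3 gives (4.2) with ratio $1$. □

**The sign of the regret.** Theorem 6 of [7] states the lower bound $\beta(K,C)\cdot\mathsf{OPT}-\sum_{k,c}\mathbb E[r_{k,c}]$. This follows from (4.2) when negative regret is counted as zero, and also for signed regrets whose expectations are nonnegative. Some such reading is necessary: Appendix A shows that the statement becomes false if negative regrets are credited in full. The weighted bound (4.1) holds regardless of sign.

**Corollary 6.** *If every $f_t$ takes values in $[0,1]$ and the subroutines are independent copies of randomized weighted majority, then*

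$$\mathbb E\Big[\sum_{t=1}^Tf_t(S_t)\Big]\ \ge\ \max\{\alpha(C),\beta(K,C)\}\cdot\mathsf{OPT}-C\sum_{k=1}^K\sqrt{\tfrac12\,T\ln|P_k|}.$$

*Proof.* With a suitable learning rate, randomized weighted majority has expected regret at most $\sqrt{(T/2)\ln n}$ on any fixed sequence of $T$ reward vectors in $[0,1]^n$ [4, Theorem 2.2]. The reward vectors of $\mathcal E_{k,c}$ are determined by the colors and by the subroutines of earlier cells, so they are independent of its own random choices. The bound therefore applies to each $\mathbb E[r_{k,c}]$ in (4.2). □

## 5 Related Work

Both algorithms, and the theorems reproved here, are due to Golovin, Krause and Streeter [7]. Their extended version [8] keeps the ratio $\beta(K,C)$ and the proof outlined in §1, and Li *et al.* [9] build a caching policy on the online algorithm. We know of no earlier analysis of TABULARGREEDY that approaches $1-1/e$ with a number of colors independent of $K$. Beating $1-1/e$ by a constant requires exponentially many value queries [10].

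Comparing each optimal item with the solution at the *end* of a greedy pass goes back to the factor $1/2$ analysis of Fisher, Nemhauser and Wolsey [5], and for $C=1$ our proof is that classical argument. The closest precedent for larger $C$ is the accelerated version of continuous greedy [3] due to Badanidiyuru and Vondrák [1]. They update a fractional solution after each element and bound the gain of a phase by the gap at its end, which leads to a recursion of the kind in Lemma 3. Their algorithm uses the multilinear extension, which samples all items independently. It therefore evaluates infeasible sets and needs a rounding theorem. Lemma 2 shows that the comparison also works for the mutually exclusive choices within a column, where every sample is already feasible.

Other routes to $1-1/e$ handle general matroids, using different algorithms and more machinery. Buchbinder and Feldman [2] obtain the same constant $1-(1+1/\ell)^{-\ell}$ by local search on a potential that sums over the subsets of $[\ell]$. Ganz Rozenman *et al.* [6] analyze a Poisson process of swaps guided by the multilinear extension. Neither result gives a guarantee for TABULARGREEDY or TGBANDIT.

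In the online setting, the use of one learner per greedy decision comes from [12, 13]. Summing over rounds an inequality that holds in every state of the learner is also an established technique. A recent example with geometric weights, for cardinality constraints, is [11]. We do not revisit the bandit-feedback variant sketched in [7]; see [14, 15] for later algorithms in that model.

## 6 Conclusions

Each row of the greedy table gains at least a $1/C$ fraction of the gap that it leaves behind. This needs only diminishing returns and the independence of the positions' colors. It implies the offline and online guarantees of [7], removes the dependence of their ratio on the number of positions, and gives the exact worst-case ratio of TABULARGREEDY for every number of colors.

## Appendix A: Examples

The proofs of Theorems 1 and 5 are complete as given above. The two examples here show the limits of those statements.

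*Proof of Proposition 4.* Let $m\ge2$ be an integer, and put $K=m^3(C+1)^C$ and $\lambda=1-1/m$. For each $j\in[C+1]$, give one item with *label* $j$ to every position $k\le Kq^{j-1}$. Let $n_j$ be the number of positions whose largest label is $j$. For $j\le C$ we have

$$n_j=Kq^{j-1}-Kq^j=Kq^j/C .$$

Let $N_j(S)$ count the items of label $j$ in $S$, and define

$$f(S)=\sum_{j=1}^{C+1}\lambda^j\min\{N_j(S),\ n_j+K/m\}.$$

This function is monotone and submodular, and each cap $n_j+K/m$ is an integer. Assigning every position its largest label gives utility at least $\lambda^{C+1}K$.

We show by induction on $c$ that row $c$ of the greedy table contains no label above $c$. Positions $k>Kq^c$ have no such label available, so let $k\le Kq^c$. Label $c$ does not occur in earlier rows. Hence $X=N_c(\mathsf{sample}_{\vec c}(G^-_{k,c}))$ is binomial, with fewer than $Kq^c$ trials and success probability $1/C$, and it is independent of $c_k$. Its mean is at most $n_c$ and its variance is at most $K/4$. By Chebyshev's inequality,

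$$\mathbb P[X\ge n_c+K/m]\ \le\ \frac{m^2}{4K}\ <\ \frac1m .$$

Placing label $c$ in cell $(k,c)$ therefore increases $F$ by

$$\frac{\lambda^c}{C}\,\mathbb P[X<n_c+K/m]\ >\ \frac{\lambda^{c+1}}{C},$$

whereas any larger label increases $F$ by at most $\lambda^{c+1}/C$. This completes the induction.

In particular, label $C+1$ never appears, and so

$$F(G)\ \le\ \sum_{j=1}^C(n_j+K/m)=K\big(\alpha(C)+C/m\big).$$

The ratio achieved is at most $(\alpha(C)+C/m)/\lambda^{C+1}$, which tends to $\alpha(C)$ as $m\to\infty$. □

**Negative regret cannot be credited in full.** Let $K=2$, $C=10$ and $P_k=\{a_k,b_k\}$, and let $T$ be even. In the first $T/2$ rounds, let $f_t(S)$ be the indicator that $S$ meets $\{a_1,a_2\}$. In the remaining rounds, let it be the indicator that $S$ meets $\{b_1,b_2\}$. The assignment $\{a_1,b_2\}$ shows that $\mathsf{OPT}=T$.

Let $\mathcal E_{k,c}$ follow the schedule "$a_k$ in the first half, $b_k$ in the second". If its scheduled action ever fails to be a best action of the round, it switches permanently to randomized weighted majority. This is a no-regret algorithm. On the present input it never switches, and TGBANDIT earns $T$.

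In each round, exactly one cell sees different rewards for its two actions, namely the earlier of $(1,c_1)$ and $(2,c_2)$ in reading order. There the scheduled action earns $1$ and the other earns $0$. Let $M_{k,c}$ and $M'_{k,c}$ count the rounds of the first and second half in which this cell is $(k,c)$. Then $r_{k,c}=-\min\{M_{k,c},M'_{k,c}\}$.

The two counts have the same binomial distribution, and $\sum_{k,c}M_{k,c}=T/2$. By the law of large numbers, $\sum_{k,c}\mathbb E[r_{k,c}]=-T/2+o(T)$. Since $\beta(2,10)>0.55$, for large $T$ the quantity $\beta(2,10)\cdot\mathsf{OPT}-\sum_{k,c}\mathbb E[r_{k,c}]$ exceeds the total reward $T$.
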